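# Estimating Leverage Scores from Incomplete Observations: The Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Row weighting methods for coherent matrix completion need the leverage scores of a matrix that is only partially observed. This paper determines, up to absolute constants, how many uniformly sampled entries are needed to estimate these scores when the row coherence is arbitrary. Consider $n_1\times n_2$ matrices of rank $k\ge2$, column coherence at most $\nu$ and condition number at most $\kappa$, and let $\tau=\nu k\log(\max\{n_1,n_2\})/n_2$. Once the parameters exceed small explicit constants, the optimal sampling probability for error $1/(2\rho)$ is of order
$$\min\big\{\kappa^2\rho\sqrt\tau,\ (\rho^2\tau)^{1/k},\ \tau^{1/(k+1)},\ 1\big\}.$$
The upper bound is attained in polynomial time and with relative error. The lower bound holds for every estimator, even with additive error. The result corrects the leverage score estimation theorem of Wang, Zhang and Zhang and replaces it by an optimal one.

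## 1 Introduction

Matrix completion is used in collaborative filtering, computer vision and sensor localization, and its difficulty is governed by the leverage scores of the underlying matrix.

Let $M$ be an $n_1\times n_2$ matrix of rank $k$, with row coherence $\mu$, column coherence $\nu$ and condition number $\kappa$, and let $n=\max\{n_1,n_2\}$. Under *the uniform sampling model*, each entry enters the observed set $\Omega$ independently with probability $p$. For square matrices, order $\max\{\mu,\nu\}nk\log n$ entries are necessary for completion [3], and this was recently shown to be sufficient [9, 23]. A single row with constant leverage score therefore voids the guarantee. One can complete 99% of the rows and columns without incoherence [11], but the omitted rows may be those with large scores.

Knowing the leverage scores helps, because one can adapt either the sampling or the weights of the nuclear norm to them [5]. Wang, Zhang and Zhang [21] built a row weighting method on this idea. Its basis is their Theorem 4, which states that $O(\kappa^2nk^2\rho^2)$ entries give all the leverage scores within $\pm\frac1{2\rho}$. We show in Section 3.1 that this statement omits a necessary dependence on coherence. Its proof supports the bound $O(\mu\nu\kappa^2nk^2\rho^2)$, which is vacuous whenever some score exceeds the error $\frac1{2\rho}$.

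Later work covers large scores only coarsely. Eftekhari, Wakin and Ward [6, Lemma 3] estimate the largest scores by row norms, within factors between $1/3$ and $3\kappa^4$. Another line of work estimates the column space without completing the matrix [14, 16, 2, 24, 4]. The closest result is the row-wise bound of Cai, Li, Chi, Poor and Chen [2, Theorem 1], which also allows noise. It involves a parameter $\bar\mu\ge\max\{\mu,\nu\}$. To reach row-wise error $\rho^{-1}\sqrt{\bar\mu k/n_1}$ it needs at least order
$$\bar\mu k\big(\kappa^4\rho\sqrt{n_1n_2}+\kappa^8\rho^2n_1\big)\log n \tag{1}$$
entries, and it needs every row leverage score to be $O(\kappa^{-4}\rho^{-1})$. The noiseless lower bound of [2] is $p\gtrsim(n_1n_2)^{-1/2}$, which leaves the roles of $k,\mu,\nu,\kappa,\rho$ open.

Our contributions are as follows.

- We determine the sample complexity of leverage score estimation under arbitrary row coherence, up to absolute constants and simultaneously in all the parameters (Theorem 1).
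- We estimate all leverage and cross leverage scores with *relative* error $\frac1{2\rho}$ from
$$C\kappa^2k\big(\rho\sqrt{\mu\nu\,n_1n_2\log n}+\rho^2\nu\,n_1\log n\big) \tag{2}$$
entries, however large the scores are (Theorem 2). The result extends to non-uniform sampling with known probabilities.
- If $\nu$ is bounded and the row-normalized matrix is well conditioned, we show that $O(\kappa^2nk\rho^2\log n)$ entries suffice for every $\mu$ (Corollary 3).
- We give an estimator that is accurate for all row weightings of $M$ at once and does not depend on any condition number (Theorem 4).

Section 2 fixes the notation, and Section 3 states the main theorem. Sections 4 and 5 describe the estimators, and Section 6 gives the lower bound. The proofs are in the appendix.

## 2 Notation and Preliminaries

Let $n\ge2$, $L=\log n$ and $\rho\ge1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{2,\infty}$ for the largest row norm.

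Let $M=U\Sigma V^T$ be the condensed SVD, and let $u_i^T$ and $v_j^T$ be the rows of $U$ and $V$. The row, cross and column leverage scores are
$$\mu_i=\|u_i\|^2,\qquad \mu_{il}=u_i^Tu_l,\qquad \nu_j=\|v_j\|^2 .$$
For $1\le\mu\le n_1/k$ and $1\le\nu\le n_2/k$ we put
$$\alpha=\mu k/n_1,\qquad \beta=\nu k/n_2,\qquad \tau=\beta L.$$
The class $\mathcal M(\mu,\nu,\kappa)$ consists of the $n_1\times n_2$ matrices of rank $k$ with all $\mu_i\le\alpha$, all $\nu_j\le\beta$, and $\sigma_1/\sigma_k\le\kappa$. Taking $\mu=n_1/k$ leaves the row coherence unrestricted. Estimators may be randomized, and they know $k$, $\rho$, the class parameters and the sampling probabilities. Running time counts arithmetic operations.

We use the following published results.

**Matrix Chernoff** [19, Theorem 1.1]. Let $T$ contain each $j\in[n_2]$ independently with probability $q$, and let $0<\delta\le1$. Then
$$\Pr\Big(\Big\|q^{-1}\sum_{j\in T}v_jv_j^T-I\Big\|>\delta\Big)\le2k\,e^{-\delta^2q/(3\beta)}. \tag{3}$$

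**Matrix Bernstein** [19, Theorem 6.2]. Let $H_j$ be independent, mean zero, symmetric matrices of dimension at most $2n$. Suppose $\mathbb EH_j^{r+2}\preceq\frac{(r+2)!}2a^rS_j$ for all integers $r\ge0$. Then with probability at least $1-n^{-10}$,
$$\lambda_{\max}\Big(\sum_jH_j\Big)\le C\Big(\sqrt{L\,\big\|\textstyle\sum_jS_j\big\|}+aL\Big). \tag{4}$$
If $\|H_j\|\le a$, one may take $S_j=\mathbb EH_j^2$. A rectangular summand $X$ is handled through its dilation $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$.

**Vector Bernstein** [18]. Let $\zeta$ be a sum of independent mean zero vectors of norm at most $b$, with $\mathbb E\|\zeta\|^2\le s^2$. Then $\Pr(\|\zeta\|\ge t)\le2\exp(-t^2/(2s^2+2bt))$.

**Wedin's bound** [22]. If $H$ has rank $k$, the largest angle between its range and the top $k$ left singular subspace of $H+E$ has sine at most $2\|E\|/\sigma_k(H)$.

## 3 Leverage Score Estimation

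Section 3.1 examines the theorem of [21], and Section 3.2 gives its optimal replacement.

### 3.1 The Earlier Additive-Error Bound

Theorem 4 of [21] asserts that $|\Omega|\ge C\kappa^2nk^2\rho^2$ suffices for
$$\max_i|\hat\mu_i-\mu_i|\le\frac1{2\rho}\quad\text{with probability at least }1-n^{-3}, \tag{5}$$
and likewise for the cross leverage scores. No estimator can achieve this for every matrix.

**Example 1.** The $n\times n$ matrices $e_1e_1^T$ and $e_2e_1^T$ have $k=\kappa=1$, and their first leverage scores are $1$ and $0$. With $O(n)$ samples, both show only zeros with probability $1-O(1/n)$. Hence (5) fails for $\rho=2$.

The proof in [21] invokes a lemma of [10] that was established for incoherent matrices. The underlying estimate of [12] scales with the largest entry of $M$, which can be as large as $\sigma_1\sqrt{\alpha\beta}$. For square matrices, restoring this factor gives the requirement
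$$|\Omega|\ge C\mu\nu\kappa^2nk^2\rho^2. \tag{6}$$
If some score exceeds $\frac1{2\rho}$, then $\mu k\ge n/(2\rho)$, and (6) asks for at least order $n^2$ entries.

### 3.2 The Optimal Sample Complexity

Define
$$\Phi(x)=\min\big\{\kappa^2\rho\sqrt x,\ (\rho^2x)^{1/k},\ x^{1/(k+1)},\ 1\big\}.$$

**Theorem 1.** *Consider the uniform sampling model and the class $\mathcal M=\mathcal M(n_1/k,\nu,\kappa)$.*

1. *If $p\ge\min\{1,C\Phi(\tau)\}$, there is an estimator running in time $\mathrm{poly}(n)$ such that, for every $M\in\mathcal M$, with probability at least $1-n^{-3}$,*
$$|\hat\mu_i-\mu_i|\le\frac{\mu_i}{2\rho}\qquad\text{for all } i\in[n_1].$$
2. *Let $k\ge2$, $n_1\ge3k$, $\nu\ge11$, $\kappa\ge13$ and $\rho\ge34$. If $p\le c\,\Phi(\tau)$, then no estimator satisfies even the additive guarantee (5) for every $M\in\mathcal M$.*

For square matrices with fixed $k$ and $\nu$, the theorem gives the following sample sizes.

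| Regime | Optimal expected number of entries |
|---|---|
| $\kappa$ and $\rho$ fixed | $\Theta(n^{3/2}\log^{1/2}n)$ |
| $\kappa$ unrestricted, $\rho$ fixed | $\Theta(n^{2-1/k}\log^{1/k}n)$ |
| exact scores | $\Theta(n^{2-1/(k+1)}\log^{1/(k+1)}n)$ |

Completing the same matrices takes order $n^2$ entries, since a row of leverage one cannot be inferred from the others.

The first three terms of $\Phi$ correspond to observing $2$, $k$ or $k+1$ given rows in a common column. We give one estimator for each term.

## 4 Estimating Leverage Scores by Power Iteration

This section treats the first term of $\Phi$. We allow the $(i,j)$-th entry to be observed independently with a known probability $p_{ij}>0$.

### 4.1 Algorithm Description

> **Algorithm 1: One Power Step from a Flattened Basis.**
>
> 1. Put $\pi_{ij}=1-(1-p_{ij})^{1/4}$. For each observed entry, draw four independent Bernoulli($\pi_{ij}$) bits conditioned on not all being zero. Give each unobserved entry four zero bits.
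> 2. For $a=1,\dots,4$, set $(X_a)_{ij}=M_{ij}/\pi_{ij}$ if the $a$-th bit is one, and $0$ otherwise.
> 3. Let $Q$ hold the top $k$ left singular vectors of $X_1X_2^T$.
> 4. Find $W$ that minimizes $\|W\|_{2,\infty}$ within a factor of two, subject to $\|W-Q\|\le1/4$.
> 5. Compute $B=X_4X_3^TW$ and the orthogonal projector $\hat P$ onto its range.
> 6. Output $\hat\mu_{il}=\hat P_{il}$ and $\hat\mu_i=\hat P_{ii}$.

Steps 1 and 2 turn the single sample into four independent unbiased estimates of $M$. Step 4 is a convex program, so the algorithm runs in polynomial time.

The ingredients have precedents. Unbiased Gram matrix estimates appear in [14, 7, 16]. Sample splitting and flattening of an initial subspace appear in [10, 8]. What is new is the guarantee below.

### 4.2 Analysis

**Theorem 2.** *Let $M\in\mathcal M(\mu,\nu,\kappa)$, and suppose that for all $i,j$,*
$$p_{ij}\ge\min\Big\{1,\ C\kappa^2\big(\rho\sqrt{\alpha\nu_jL}+\rho^2\nu_jL\big)\Big\}.$$
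*Then with probability at least $1-n^{-3}$, Algorithm 1 satisfies*
$$|\hat\mu_{il}-\mu_{il}|\le\frac{\sqrt{\mu_i\mu_l}}{2\rho}\qquad\text{for all } i,l\in[n_1]. \tag{7}$$

Under uniform sampling, $p\ge C\kappa^2(\rho\sqrt{\alpha\tau}+\rho^2\tau)$ suffices, which is the sample size (2). Apart from $\sqrt{\log n}$, the first term of (2) replaces the factor $\mu\nu k^2\rho^2$ in (6) by its square root. The second term does not involve $\mu$. Compared with (1), both powers of $\kappa$ are halved and large scores are allowed.

### 4.3 Combining Estimation with Row Weighting

Coherence caused by unequal row norms can be handled at nearly linear cost. Split the observations into two independent samples as in Step 1, now with $\pi=1-(1-p)^{1/2}$. From the first sample, let $R_{ii}^{-2}$ be $\pi^{-1}$ times the sum of the observed squares in row $i$. On the second sample, run Algorithm 1 for $RM$, and output the projector onto the range of $R^{-1}B$.

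**Corollary 3.** *Let $M\in\mathcal M(n_1/k,\nu,\kappa)$ have no zero row. Let $\bar\kappa$ be its condition number after every row is scaled to unit norm, and put $\gamma=\max\{\kappa\rho,\bar\kappa\}$. Under uniform sampling with*
$$pn_1n_2\ge Ck\big(\gamma\bar\kappa^2\sqrt{\nu n_1n_2L}+\gamma^2\nu n_1L\big),$$
*this estimator satisfies (7) with probability at least $1-n^{-3}$.*

For bounded $\nu$ and $\bar\kappa$, the sample size is $O(\kappa^2nk\rho^2\log n)$ for every row coherence. This is the form asserted in [21], with $k\log n$ in place of $k^2$ and with relative error.

## 5 Removing the Condition Number

This section treats the second and third terms of $\Phi$ under uniform sampling. For $S\subset[n_1]$, let $T_S$ be the set of columns in which all rows of $S$ are observed.

### 5.1 Estimation by Determinants

Leverage scores are the marginals of a determinantal measure [15]. We replace each determinant by its observed counterpart
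$$d_S=\det\big(p^{-|S|}M_{S,T_S}M_{S,T_S}^T\big).$$
For a positive diagonal matrix $R$, define
$$\tilde\mu_i(R)=\frac{\sum_{|S|=k,\ S\ni i}\ d_S\prod_{l\in S}R_{ll}^2}{\sum_{|S|=k}\ d_S\prod_{l\in S}R_{ll}^2}. \tag{8}$$

**Theorem 4.** *Let $M$ have rank $k$ and column coherence at most $\nu$, and let $p\ge C(\rho^2\tau)^{1/k}$. There is an event of probability at least $1-n^{-3}/2$ on which*
$$|\tilde\mu_i(R)-\mu_i(RM)|\le\frac{\mu_i(RM)}{4\rho}$$
*for all $i$ and all positive diagonal $R$. On this event, for any given $R$, a randomized algorithm running in time $\mathrm{poly}(n,\rho)$ returns all $\mu_i(RM)$ with relative error $\frac1{2\rho}$, with probability at least $1-n^{-3}/2$.*

The coordinate descent of [21] needs the scores of $R^{(t)}M$ for data-dependent weights $R^{(t)}$. Remark 1 there has to assume that $\kappa(R^{(t)}M)$ does not deteriorate. Theorem 4 supplies the required accuracy at every iteration without that assumption.

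### 5.2 Exact Computation

The next algorithm uses the rank test of [13] on passively observed entries. The role of $k+1$ jointly observed coordinates in identifying a subspace is known from [17].

> **Algorithm 2: Exact Column Space.**
>
> 1. Start with $\mathcal B=\emptyset$.
> 2. For $i=1,\dots,n_1$, let $S=\mathcal B\cup\{i\}$. If, on the columns $T_S$, row $i$ is a linear combination of the rows in $\mathcal B$, record the coefficients. Otherwise add $i$ to $\mathcal B$ and record the corresponding unit vector.
> 3. Output the projector onto the range of the coefficient matrix.

**Theorem 5.** *Let $M$ have rank $k$ and column coherence at most $\nu$. If $p\ge C\tau^{1/(k+1)}$, then Algorithm 2 outputs $UU^T$ with probability at least $1-n^{-3}$.*

## 6 Lower Bound

The lower bound also covers restricted row coherence.

**Theorem 6.** *Let $k\ge2$, $\mu\ge3$, $\nu\ge11$, $\kappa\ge13$ and $\rho\ge34$. Under uniform sampling with $p\le c\,\alpha\,\Phi(\tau/\alpha)$, no estimator achieves $\max_i|\hat\mu_i-\mu_i|\le\frac{\alpha}{2\rho}$ with probability at least $1-n^{-3}$ for every $M\in\mathcal M(\mu,\nu,\kappa)$.*

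The construction hides one sign in the weakest singular direction and uses the other $k-1$ directions to mask it. The mask behaves like noise unless nearly all of these directions are observed in the same column. This is why $\kappa$ matters even though the observations are exact.

**Remark 1.** Suppose the first term attains the minimum in $\Phi(\tau/\alpha)$. Then $\rho^2\tau\le\alpha$, and Theorems 2 and 6 match up to constants at
$$\mathbb E|\Omega|\asymp\kappa^2k\rho\sqrt{\mu\nu\,n_1n_2\log n}.$$
This happens, for example, when $k\ge3$, $\kappa$ and $\rho$ are fixed and $\tau/\alpha\to0$. In this regime no factor of the leading term of (2) can be improved, including the logarithm.

## 7 Conclusions and Future Work

We have determined the sample complexity of estimating row leverage scores under arbitrary row coherence. Relative error costs no more than additive error, and polynomial time costs no more than unlimited computation.

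Three questions remain open. For restricted row coherence, we have matched only the first term of Theorem 6. For cross leverage scores, Theorems 2 and 5 apply, but we do not claim the middle term of $\Phi$. Finally, Theorem 2 addresses the non-uniform sampling question of [21] only when the probabilities are known.

## Appendix A: Key Lemmas

The first lemma lets us apply (4) without truncation, which would cost extra logarithms.

**Lemma 7.** *Let $\zeta=\sum_lz_l$, where the $z_l$ are independent mean zero vectors with $\|z_l\|\le b$, and let $\mathbb E\|\zeta\|^2\le s^2$. For an integer $r\ge1$, put $\|\zeta\|_{(r)}=b+(\mathbb E\|\zeta\|^{2r})^{1/(2r)}$.*

1. *We have $\mathbb E[\|\zeta\|^r\zeta\zeta^T]\preceq3\|\zeta\|_{(r)}^r\,\mathbb E\zeta\zeta^T$.*
2. *We have $\|\zeta\|_{(r)}\le Cr(s+b)$. If the $z_l$ are always pairwise orthogonal, then $\|\zeta\|_{(r)}\le C\sqrt r\,(s+b)$.*

*Proof.* Fix $w$, and let $t_l=w^Tz_l$ and $v=\sum_l\mathbb Et_l^2=\mathbb E(w^T\zeta)^2$. By Jensen's inequality, the moments of $\|\zeta-z_l\|$ are at most those of $\|\zeta\|$. Independence and Minkowski's inequality then give
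$$\mathbb E[\|\zeta\|^rt_l^2]\le\mathbb E(\|\zeta-z_l\|+b)^r\cdot\mathbb Et_l^2\le\|\zeta\|_{(r)}^r\,\mathbb Et_l^2 .$$
Also $\mathbb E(\sum_{l\ne l'}t_lt_{l'})^2\le2v^2$. By Cauchy–Schwarz, the off-diagonal terms contribute at most $\sqrt2\,\|\zeta\|_{(r)}^rv$ to $\mathbb E[\|\zeta\|^r(w^T\zeta)^2]$. This proves part 1.

The first bound of part 2 follows by integrating the vector Bernstein tail. In the orthogonal case, $\|\zeta\|^2=\sum_l\|z_l\|^2$. The inequality $e^x\le1+2x$ on $[0,1]$ gives $\mathbb E\exp(\|\zeta\|^2/(s^2+b^2))\le e^2$, which implies the second bound. ∎

**Lemma 8.** *Let $\|M\|=1$, $\max_i\mu_i\le\alpha$ and $0<\eta\le\theta\le1$. Let $q_j>0$ satisfy*
$$\frac{\nu_j}{q_j}\le\frac{\theta^2}L,\qquad\frac{\alpha\nu_j}{q_j^2}\le\frac{\eta^2}L .$$
*Let $N,N'$ be independent matrices with independent mean zero entries. Assume that the $(i,j)$-th entry of each is at most $|M_{ij}|/q_j$ in absolute value and has variance at most $M_{ij}^2/q_j$. Fix a diagonal matrix $D$ and an $n_1\times k$ matrix $W$ with $\|W\|\le2$ and $\|W\|_{2,\infty}\le2\sqrt\alpha$. Each of the following holds with probability at least $1-n^{-10}$:*

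1. $\|DNV\|\le C\theta\|DM\|$;
2. $\|NN'^T\|\le C(\eta+\theta^2)$;
3. $\|DNN'^TW\|\le C\eta\|DM\|$.

*Proof.* If $DM=0$ then $DN=0$, so we may assume $\|DM\|=1$. Since $DMe_j=DMVv_j$,
$$\sum_iD_{ii}^2M_{ij}^2\le\nu_j,\qquad\sum_jD_{ii}^2M_{ij}^2\le1 .$$
Similarly $\sum_iM_{ij}^2\le\nu_j$, $\sum_jM_{ij}^2\le\alpha$ and $M_{ij}^2\le\alpha\nu_j$.

*Part 1.* The summands $D_{ii}N_{ij}e_iv_j^T$ have norm at most $\nu_j/q_j\le\theta^2/L$. Their two variance matrices are bounded by
$$\sum_{i,j}\frac{\nu_j}{q_j}D_{ii}^2M_{ij}^2\,e_ie_i^T\preceq\frac{\theta^2}LI
\qquad\text{and}\qquad
\sum_j\frac{\nu_j}{q_j}v_jv_j^T\preceq\frac{\theta^2}LI .$$
Now apply (4).

*A common bound for parts 2 and 3.* Both matrices have the form $\sum_j\xi_j\zeta_j^T$, where all the $\xi_j,\zeta_j$ are independent and have mean zero. Suppose that $\|\xi_j\|_{(r)}\|\zeta_j\|_{(r)}\le ar$ for all $j$ and all $r\ge1$. The dilation $H_j$ of $\xi_j\zeta_j^T$ satisfies
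$$H_j^{r+2}\preceq\|\xi_j\|^r\|\zeta_j\|^r\,\mathrm{diag}\big(\|\zeta_j\|^2\xi_j\xi_j^T,\ \|\xi_j\|^2\zeta_j\zeta_j^T\big).$$
By Lemma 7(1), its trace, and $r^r\le e^rr!$,
$$\mathbb EH_j^{r+2}\preceq9(ar)^r\,\mathbb EH_j^2\preceq\frac{(r+2)!}2(ea)^r\cdot9\,\mathbb EH_j^2 .$$
Thus (4) bounds $\|\sum_j\xi_j\zeta_j^T\|$ by $C(\sqrt{vL}+aL)$, where $v$ is the larger of the norms of
$$\sum_j\mathbb E\|\zeta_j\|^2\,\mathbb E\xi_j\xi_j^T\qquad\text{and}\qquad\sum_j\mathbb E\|\xi_j\|^2\,\mathbb E\zeta_j\zeta_j^T. \tag{9}$$

*Part 2.* Take $\xi_j=Ne_j$ and $\zeta_j=N'e_j$. Each is a sum of orthogonal vectors, with $s^2\le\theta^2/L$ and $b^2\le\eta^2/L$. By Lemma 7(2) we may take $a=C\theta^2/L$. The matrices (9) are diagonal, with entries at most $\sum_j\nu_jM_{ij}^2/q_j^2\le\eta^2/L$. This gives the claim.

*Part 3.* Take $\xi_j=DNe_j$ and $\zeta_j=\sum_lN'_{lj}w_l$, where $w_l^T$ is the $l$-th row of $W$. We always have $\|\xi_j\|\le\sqrt{\nu_j}/q_j$, so $\|\xi_j\|_{(r)}\le2\eta/\sqrt{\alpha L}$. For $\zeta_j$ we have $s\le2\theta\sqrt{\alpha/L}$ and $b\le2\eta\sqrt{\alpha/L}$. Hence we may take $a=C\eta\theta/L$.

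The first matrix in (9) is diagonal, with entries at most $\sum_j4\alpha\nu_jD_{ii}^2M_{ij}^2/q_j^2\le4\eta^2/L$. The second is bounded by
$$\sum_j\frac{\nu_j}{q_j^2}\sum_lM_{lj}^2w_lw_l^T\preceq\frac{\eta^2}LW^TW\preceq\frac{4\eta^2}LI .$$
The resulting bound is $C(\eta+\eta\theta)\le2C\eta$. ∎

**Lemma 9.** *Let $M$ have rank $k$, $\max_i\mu_i\le\alpha$ and condition number at most $\kappa$. Let $0<\theta\le c/\kappa$, and suppose that*
$$p_{ij}\ge\min\{1,4q_j\},\qquad q_j=\max\big\{\kappa\sqrt{\alpha\nu_jL}/\theta,\ \nu_jL/\theta^2\big\}.$$
*Fix a family $\mathcal D$ of at most $n_1+1$ diagonal matrices. With probability at least $1-n^{-3}/2$, the matrix $B$ of Algorithm 1 has the same range as $MV+F$, for some $F$ with*
$$\|DF\|\le C\theta\|DM\|\qquad\text{for all }D\in\mathcal D. \tag{10}$$

*Proof.* Discard zero columns, keeping $n$ and $L$ unchanged, and normalize $\|M\|=1$. Put $\eta=\theta/\kappa$, so that $\theta^2\le\eta\le\theta$.

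Four independent Bernoulli($\pi_{ij}$) bits are not all zero with probability $p_{ij}$. Hence the bits of Step 1 are unconditionally independent, and so are the matrices $N_a=X_a-M$. For each entry, either $p_{ij}=1$ and $(N_a)_{ij}=0$, or $\pi_{ij}\ge p_{ij}/4\ge q_j$. Thus Lemma 8 applies. We use it at most $2n+6$ times, so the total failure probability is at most $n^{-3}/2$. In particular, we may assume $\|N_aV\|\le C\theta$ for $a=1,2,3$.

*The initial basis.* Since $M(I-VV^T)=0$, we can write $X_1X_2^T=H+E$ with
$$H=(U\Sigma+N_1V)(U\Sigma+N_2V)^T,\qquad E=N_1N_2^T-(N_1V)(N_2V)^T .$$
For small $c$, the matrix $H$ has rank $k$ and $\sigma_k(H)\ge1/(4\kappa^2)$. Its range is that of $U+N_1V\Sigma^{-1}$, which is within angle $C\kappa\theta$ of the range of $U$. Lemma 8(2) gives $\|E\|\le C\theta/\kappa$.

By Wedin's bound, the ranges of $Q$ and $U$ are within angle $C\kappa\theta$. Hence $\|Q-UO\|\le1/4$ for some orthogonal $O$. So $UO$ is feasible in Step 4, and
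$$\|W\|_{2,\infty}\le2\sqrt\alpha,\qquad\|W\|\le5/4,\qquad\sigma_k(U^TW)\ge1/2 .$$

*The power step.* Condition on $W$, which is independent of $N_3$ and $N_4$. The matrix
$$K=V^TX_3^TW=\Sigma U^TW+(N_3V)^TW$$
satisfies $\sigma_k(K)\ge\frac1{2\kappa}-C\theta\ge\frac1{4\kappa}$. Since $X_3^TW=VK+(I-VV^T)N_3^TW$, we get $BK^{-1}=MV+F$ with
$$F=N_4V+\big(N_4N_3^TW-N_4V(N_3V)^TW\big)K^{-1}.$$
For each $D\in\mathcal D$, parts 1 and 3 of Lemma 8 give
$$\|DF\|\le C\big(\theta+\kappa(\eta+\theta^2)\big)\|DM\|\le3C\theta\|DM\|.\qquad∎$$

For the lower bound we use $h^2(P,P')=1-\int\sqrt{dP\,dP'}\in[0,1]$. This quantity does not increase when the same map is applied to both variables. If two joint laws share a marginal, their $h^2$ is the average of the conditional values.

Fix a smooth even function $\psi_0\ge0$, supported on $\{1/2\le|x|\le1\}$, such that $\psi_0^4$ is a probability density.

**Lemma 10.** *Let $z\in\mathbb R^2$ have independent coordinates with density $\psi_0^4$, and let $\sigma$ be an independent uniform sign. For all $2\times2$ matrices $E$ and all $u,u'\in\mathbb R^2$:*

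1. $h^2\big((I+E)z,(I-E)z\big)\le C\|E\|^2$;
2. $h^2(z+\sigma u,\ z+\sigma u')\le C\|u-u'\|^2\max\{\|u\|,\|u'\|\}^2$.

*Proof.* Let $\psi(y)=\psi_0(y_1)\psi_0(y_2)$. Part 1 is trivial for $\|E\|>1/2$. Otherwise, the square root of the density of $(I+E)z$ is $|\det(I+E)|^{-1/2}\psi^2((I+E)^{-1}y)$. This function is smooth in $(E,y)$ and supported in a fixed ball. It is therefore Lipschitz in $E$ as an element of $L^2$, which proves part 1.

For part 2, the density of $z+\sigma u$ is $G_u=(\psi_+^4+\psi_-^4)/2$, where the subscripts denote evaluation at $y\pm u$. Let $\Psi=\max\{\psi_+,\psi_-\}$. Then
$$\nabla_uG_u=2\psi_+^3\big((\nabla\psi)_+-(\nabla\psi)_-\big)+2(\psi_+^3-\psi_-^3)(\nabla\psi)_-$$
has norm at most $C\|u\|\Psi^2$, while $G_u\ge\Psi^4/2$. So $\|\nabla_u\sqrt{G_u}\|\le C\|u\|$ on $\{\Psi>0\}$, a set of area at most $2$. Where $\Psi=0$, the function $\sqrt{G_u}$ vanishes to second order in $u$ and has gradient zero. Integrating along the segment from $u$ to $u'$ and applying Minkowski's inequality in $L^2$ proves part 2. ∎

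## Appendix B: Proofs of the Theorems

### B.1 Proof of Theorem 2

Apply Lemma 9 with $\theta=c/(\kappa\rho)$ and $\mathcal D=\{I,e_1e_1^T,\dots,e_{n_1}e_{n_1}^T\}$. The range of $B$ is that of $\tilde U=U+F\Sigma^{-1}$. Since $\|DM\|\le\sigma_1\|DU\|$, for small $c$ the bound (10) yields
$$\|\tilde U-U\|\le\epsilon,\qquad\|\tilde u_i-u_i\|\le\epsilon\|u_i\|,\qquad\text{where }\epsilon=\frac1{10\rho}.$$
In particular $\|(\tilde U^T\tilde U)^{-1}-I\|\le(1-\epsilon)^{-2}-1$. From $\hat\mu_{il}=\tilde u_i^T(\tilde U^T\tilde U)^{-1}\tilde u_l$ we conclude that
$$|\hat\mu_{il}-\mu_{il}|\le\Big(\frac{(1+\epsilon)^2}{(1-\epsilon)^2}-1\Big)\|u_i\|\|u_l\|\le5\epsilon\sqrt{\mu_i\mu_l}.\qquad∎$$

### B.2 Proof of Corollary 3

Both samples have rate at least $p/2\ge C\tau$, and $M_{ij}^2\le\beta\|e_i^TM\|^2$. By the scalar Chernoff bound, with probability at least $1-n^{-3}/2$, every row of $RM$ has squared norm in $[1/2,2]$. Condition on such an $R$.

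Then $\kappa(RM)\le2\bar\kappa$. The row-normalized matrix has squared Frobenius norm $n_1$, so $\sigma_k^2(RM)\ge n_1/(2k\bar\kappa^2)$. Hence $\mu_i(RM)\le4\bar\kappa^2k/n_1$. The row space, and so each $\nu_j$, is unchanged.

The assumed sample size therefore allows us to apply Lemma 9 to $RM$, with $\theta=c/\gamma$ and the family $\{DR^{-1}:D\in\mathcal D\}$, where $\mathcal D$ is as in B.1. The right singular matrix of $RM$ is $VO$ for an orthogonal $O$. So $R^{-1}B$ has the range of $MV+F'$, where $F'=R^{-1}FO^T$ satisfies $\|DF'\|\le C\theta\|DM\|$ for all $D\in\mathcal D$. Since $\theta\le c/(\kappa\rho)$, the argument of B.1 gives (7). ∎

### B.3 Proof of Theorem 4

Write $M=AV^T$, let $A_S$ consist of the rows of $A$ indexed by $S$, and put $K_S=p^{-|S|}\sum_{j\in T_S}v_jv_j^T$. Then $d_S=\det(A_SK_SA_S^T)$.

*Accuracy.* Let $\delta=1/(32k\rho)$. The hypothesis gives $p^k\ge C^k\rho^2\tau\ge C'k^3\rho^2\tau$, where $C'$ can be made as large as we wish by increasing $C$. There are at most $n^k$ nonempty sets of size at most $k$. By (3), with probability at least $1-n^{-3}/2$, all of them satisfy $\|K_S-I\|\le\delta$. On this event,
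$$e^{-1/(16\rho)}\det(A_SA_S^T)\le d_S\le e^{1/(16\rho)}\det(A_SA_S^T). \tag{11}$$
The event does not involve $A$. Replacing $A$ by $RA$ multiplies $d_S$ by $\prod_{l\in S}R_{ll}^2$, so it suffices to treat $R=I$.

Let $a_i^T$ be the $i$-th row of $A$. The identity $\det(A^TA-a_ia_i^T)=(1-\mu_i)\det(A^TA)$ and the Cauchy–Binet formula give
$$\mu_i=\frac{\sum_{|S|=k,\ S\ni i}\det(A_S)^2}{\sum_{|S|=k}\det(A_S)^2}.$$
By (11), $\tilde\mu_i$ is within a factor $e^{1/(8\rho)}\le1+\frac1{4\rho}$ of $\mu_i$.

*Computation.* Let $\varpi(S)\propto d_S$ on sets of size $k$. Consider the walk that deletes a uniformly random element, leaving $S'$, and then adds $l\notin S'$ with probability $P(l\mid S')\propto d_{S'\cup\{l\}}$. It is reversible for $\varpi$ and has nonnegative spectrum.

For the weights $\det(A_S)^2$, which are strongly log-concave, this walk has spectral gap at least $1/k$ [1, Theorem 1.1]. By (11), using $d_S$ instead changes the stationary probabilities and the edge flows by bounded factors. Comparing Dirichlet forms and variances shows that our walk has gap at least $c/k$.

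Build a starting set $S_0$ greedily, each time adding the row that maximizes $d_S$. Let $\ell_t$ be the distance of the $t$-th chosen row of $A$ from the span of the earlier ones. By (11), every row is within distance $2\ell_t$ of that span. So in the Gram–Schmidt basis of the chosen rows, the $t$-th coordinate of every row is at most $2\ell_t$ in absolute value. Hadamard's inequality gives $\det(A_S)^2\le(4k)^k\det(A_{S_0})^2$ for all $S$, and hence $\varpi(S_0)\ge\frac12(4kn)^{-k}$. After $O(k^2\log(n\rho))$ steps, the walk is within $1/(32k\rho)$ of $\varpi$ in total variation.

Let $f_i(S)=\sum_{s\in S}P(i\mid S\setminus\{s\})$, with $P(i\mid S')=0$ for $i\in S'$. Grouping terms by $S'=S\setminus\{s\}$ shows that $\mathbb E_\varpi f_i=\tilde\mu_i$.

For fixed $S'$, let $x_l$ be the determinant of $A_{S'}$ with the row $a_l^T$ appended. This is linear in $a_l$, so $x$ lies in the range of $A$ and $x_i^2\le\mu_i\|x\|^2$. By (11), $P(i\mid S')\le2\mu_i$, and hence $0\le f_i\le2k\mu_i$.

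Average $f_i$ over $O(k^2\rho^2L)$ independent runs. The bias is at most $\mu_i/(16\rho)$. By Hoeffding's inequality, with probability at least $1-n^{-3}/2$, the deviation is at most $\mu_i/(8\rho)$ for every $i$. The three errors sum to less than $\mu_i/(2\rho)$. ∎

### B.4 Proof of Theorem 5

When run on the fully observed matrix, Algorithm 2 examines $n_1$ deterministic sets $S$, each of size at most $k+1$. Since $p^{k+1}\ge C\tau$, inequality (3) with $\delta=1/2$ shows that all the corresponding $K_S$ are invertible with probability at least $1-n^{-3}$.

When $K_S$ is invertible, $M_{S,T_S}$ and $A_S$ have the same left kernel. By induction on $i$, the run on the sample therefore agrees with the run on the full matrix. The latter produces an $n_1\times k$ coefficient matrix $\Gamma$ with $M=\Gamma M_{\mathcal B,[n_2]}$. Hence $\Gamma$ and $M$ have the same range. ∎

### B.5 Proof of Theorem 6

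We use Le Cam's method [20, Chapter 2] with two mixtures.

*The construction.* Put
$$m_1=\lceil1/\alpha\rceil,\qquad m_2=\lceil10/\beta\rceil,\qquad\lambda=13/\kappa\le1,\qquad\epsilon=17/\rho\le1/2 .$$
Let $f=(2^{-s})_{s=1}^{k-1}$ and $g=(4^{-s})_{s=1}^{k-1}$. We define $M^\pm=A^\pm Y$.

The rows of $A^\pm\in\mathbb R^{n_1\times k}$ are:

- $m_1$ copies of $e_s$ for each $s<k$;
- $m_1$ copies of $b=(f,\lambda)$;
- one *probe row* $x^\pm=(g,\pm\epsilon\lambda)$;
- zero rows in the remaining positions.

The columns of $Y\in\mathbb R^{k\times n_2}$ are:

- $m_2$ copies of $e_s$ for each $s<k$;
- $m_2$ independent copies of $y=(2^{-1}z_1,\dots,2^{-(k-1)}z_{k-1},z_k)$, where the $z_s$ are independent with density $\psi_0^4$;
- zero columns in the remaining positions.

These fit, because $km_1+1\le3k/\alpha\le n_1$ and $km_2\le11k/\beta\le n_2$.

*Every realization lies in the class.* Let $a=(a',a_k)$ with $\|a'\|^2\le1/3$. For every $w=(w',w_k)$, Cauchy–Schwarz gives $a_k^2w_k^2\le\frac43(\|w'\|^2+(a^Tw)^2)$. Applying this to $a=b$, and to $a=y$ with $|z_k|\ge1/2$, gives the lower bounds in
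$$\tfrac37m_1\lambda^2I\preceq(A^\pm)^TA^\pm\preceq4m_1I,\qquad\tfrac17m_2I\preceq YY^T\preceq\tfrac73m_2I .$$
The upper bounds follow from $\|b\|^2,\|y\|^2\le4/3$ and $\|x^\pm\|\le1$.

Thus $M^\pm$ has rank $k$, and its squared condition number is at most $\frac{28}{3\lambda^2}\cdot\frac{49}3\le\kappa^2$. Its column leverage scores are at most $\frac43\cdot\frac7{m_2}\le\beta$. A row repeated $m_1$ times has leverage score at most $1/m_1\le\alpha$.

In the basis $e_1,\dots,e_{k-1},b$, the probe row has coefficients $t^\pm=(g\mp\epsilon f,\pm\epsilon)$, and $\|t^\pm\|\le1$. Its leverage score is therefore
$$\mu^\pm=\frac{\|t^\pm\|^2}{m_1+\|t^\pm\|^2}\le\alpha .$$

*The scores are separated.* We have $\|t^-\|^2-\|t^+\|^2=4\epsilon f^Tg\ge\epsilon/2$. Hence
$$\mu^--\mu^+\ge\frac{m_1\epsilon/2}{(m_1+1)^2}\ge\frac{\epsilon\alpha}{16}>\frac\alpha\rho .$$
An estimator as in the theorem would thus identify the sign, with error probability at most $n^{-3}$ under each mixture.

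*The information in one column.* The observed columns are independent, and only the $m_2$ random columns have a law that depends on the sign. Fix one of them, and let $h_0^2$ be the value of $h^2$ between its two laws, observation pattern included. Put $q=pm_1\le2c\,\Phi(\tau/\alpha)$. Each group of $m_1$ identical rows is seen in this column with probability at most $q$, independently across groups.

The nonzero entries of the column are the values $2^{-s}z_s$ for $s<k$, together with
$$b^Ty=\sum_{s<k}4^{-s}z_s+\lambda z_k,\qquad(x^\pm)^Ty=\sum_{s<k}8^{-s}z_s\pm\epsilon\lambda z_k. \tag{12}$$

Condition on the observation pattern. If the probe is not seen, the two laws agree. If no copy of $b$ is seen, they also agree, by the symmetry $z_k\mapsto-z_k$. Otherwise, let $J$ be the set of $s<k$ for which no copy of $e_s$ is seen. Revealing additional variables can only increase $h^2$.

**Case $J=\emptyset$.** This has probability at most $pq^k$, and we use $h^2\le1$.

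**Case $J=\{s\}$.** For each $s$ this has probability at most $pq^{k-1}$. Reveal all coordinates of $z$ except $z_s,z_k$, and subtract their contribution from (12). That contribution is the same under both signs. What remains is
$$G(I\pm E)\binom{z_s}{z_k},\qquad G=\begin{pmatrix}4^{-s}&\lambda\\8^{-s}&0\end{pmatrix},\qquad E=\epsilon\begin{pmatrix}0&8^s\lambda\\0&-2^s\end{pmatrix}.$$
Lemma 10(1) gives $h^2\le C\,64^s\epsilon^2$. Summing over $s$, this case contributes at most $C\,64^k\epsilon^2pq^{k-1}$.

**Case $|J|\ge2$.** Let $s<t$ be the two smallest elements of $J$. For a given $t$, this case has probability at most $pq\,(t-1)q^{t-2}$. Reveal $|z_k|$ and all coordinates except $z_s,z_t,z_k$. What remains of (12) is
$$G\Big[\binom{z_s}{z_t}+\sigma u^\pm\Big],\qquad G=\begin{pmatrix}4^{-s}&4^{-t}\\8^{-s}&8^{-t}\end{pmatrix},\qquad u^\pm=\lambda|z_k|\,G^{-1}\binom1{\pm\epsilon},$$
where $\sigma$ is the sign of $z_k$. Since $\|G\|\le1$ and $|\det G|=4^{-s-t}(2^{-s}-2^{-t})\ge32^{-t}$, we have $\|G^{-1}\|\le32^t$. Lemma 10(2) gives $h^2\le C\epsilon^2\lambda^42^{20t}$. For small $c$ we have $q\le2^{-21}$, so this case contributes at most
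$$C\epsilon^2\lambda^4pq\sum_{t\ge2}(t-1)2^{20t}q^{t-2}\le C'\epsilon^2\lambda^4pq .$$

*Conclusion.* Add the three cases, and use $p\le\alpha q$ and $m_2\le11L/\tau$:
$$m_2h_0^2\le CL\,\frac\alpha\tau\Big(\frac{q^2}{\kappa^4\rho^2}+\frac{(64q)^k}{\rho^2}+q^{k+1}\Big)\le CL\big((2c)^2+(128c)^k+(2c)^{k+1}\big).$$
For a small absolute constant $c$, this is at most $L/4$. Also $h_0^2\le p\le1/2$. The Hellinger affinity of the two full observations is therefore
$$(1-h_0^2)^{m_2}\ge e^{-2m_2h_0^2}\ge n^{-1/2}.$$
The two error probabilities of any test sum to at least half the squared affinity [20, Section 2.4], and hence to at least $1/(2n)$. Since $n\ge3k\ge6$, this exceeds $2n^{-3}$, a contradiction. ∎

### B.6 Proof of Theorem 1

Part 2 is Theorem 6 with $\mu=n_1/k$, that is, $\alpha=1$.

For part 1, the case $p=1$ is trivial. Otherwise $C\Phi(\tau)\le p<1$, so one of the first three terms attains the minimum in $\Phi(\tau)$ and is less than one.

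- If it is the first, then $\rho^2\tau\le\rho\sqrt\tau$, and Theorem 2 applies with $\alpha=1$.
- If it is the second, Theorem 4 applies with $R=I$. Here $\rho^2\le1/\tau\le2n$, so the running time is $\mathrm{poly}(n)$.
- If it is the third, Theorem 5 applies. ∎
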